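# No-Regret Caching Against All Scoring Rules with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Many caching policies give each cached file a score, computed from its past requests, and evict the file with the lowest score. LRU and LFU are two such rules among infinitely many. Hedge-based mixtures have sublinear regret with respect to a finite list of rules, but this does not cover the best rule in hindsight. We first show that a single online policy, which uploads only on misses, has sublinear regret with respect to *all* rules whose score is an arbitrary function of the requests a file has received since it entered the cache. We then determine the minimax rates. For a fixed capacity $C$ and $T$ requests, the regret against all such rules is $\Theta(T\sqrt{\log\log T/\log T})$. Against the one-parameter LRFU spectrum joining LRU to LFU, it is $\tilde\Theta(T^{3/4})$ and is attained in polynomial time. Against all scores of recency and frequency, it is $\tilde\Theta(C^{2/3}T^{5/6})$, which is tight in both parameters. Finally, letting the rules remember the counter of one evicted file makes the regret linear.

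**Keywords:** Caching, Experts problem, Minimax regret, LRFU

## 1. Introduction

Recency and frequency are the two standard signals for choosing which file to evict. *Least Recently Used* (LRU) relies on the first and *Least Frequently Used* (LFU) on the second. Many policies merge these signals into one score per file. LRFU [14] uses an exponentially decayed request count, hyperbolic caching [5] divides the count by the time spent in the cache, and LHD [2] estimates a score from data. The best score depends on the workload, so adaptive policies are often compared with rules tuned offline on the same trace [16].

Worst-case theory offers narrower benchmarks. Policies based on online learning compete with the best static cache [7, 17]. Universal caching [13] competes with finite-state prefetchers, with a regret bound that grows with the number of states. Blum and Burch [6] combine any $N$ paging algorithms, which gives regret $O(\sqrt{CT\log N})$ for capacity $C$ and $T$ requests. See [8] for an application to predictors and [11] for experiments with virtual caches.

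More recently, Ben Mazziane and Zou [4] took the better of LRU and LFU as the benchmark. They proved that LeCaR [19] has linear regret, and that a Hedge mixture of two virtual caches has $O(\sqrt T)$ regret and $O(\sqrt T)$ expected switches.

This benchmark can miss most of the benefit of combining the two signals. Let $C=2$, and let phase $i$ consist of three requests for a new file $a_i$ followed by $(z,z,a_i)^r$, where each $z$ is a new file. LRU always evicts $a_i$ before it returns, and LFU stays attached to $a_1$. With many long phases, both hit ratios tend to zero. The rule that follows LFU but first evicts any file idle for more than three steps has a hit ratio tending to $1/3$.

One would therefore like to compete with every way of scoring files. Discretization does not suffice, because an arbitrarily small change in a score can alter an eviction and all later cache states. Indeed, Gupta and Roughgarden [12] showed that even a one-parameter family of greedy algorithms can force linear regret. Positive results in that setting rely on smoothness or dispersion of the input [1, 12]. This leads to two questions:

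1. *Can an online policy match the best scoring rule in hindsight on every request sequence?*
2. *If so, how does the optimal regret depend on what the score may use?*

### Contributions

We answer both questions for rules that forget a file when they evict it, as the counters of LeCaR do. We know of no earlier sublinear worst-case bound for any of the following classes.

| Benchmark | Minimax regret | Range |
|---|---|---|
| All scoring rules | $\Theta\big(T\sqrt{\log\log T/\log T}\big)$ | fixed $C\ge2$ |
| All scores of recency and frequency, monotone or not | $\tilde\Theta\big(\min\{T,C^{2/3}T^{5/6}\}\big)$ | $C\ge3$, $T\ge2^{14}C^2$ |
| LRFU with any decay parameter | $\tilde\Theta(T^{3/4})$ | fixed $C\ge2$ |

Here $\tilde\Theta$ hides logarithmic factors in $T$.

**Scoring rules admit sublinear regret.** A file with a long history is rarely evicted, because that history takes time to build and the eviction erases it. Every other eviction is determined by how the rule orders short histories. Theorem 3.2 turns this observation into a small set of experts that reproduces every rule exactly. The score need not be continuous, monotone or computable. For LRFU, the optimal exponent of $T$ is attained in polynomial time (Theorem 3.4).

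**The rates are optimal.** Our request sequences let a rule chosen in hindsight encode future coin tosses in comparisons it has not made before. Theorem 4.2 gives a general formula for the regret in terms of the growth of the features that the score uses. Theorems 4.3–4.5 give the lower bounds in the table.

**Forgetting is necessary.** If counters survive eviction, monotone scores of recency and frequency already force linear regret, even with a single ghost entry (Theorem 5.1).

**Outline.** Section 2 sets up the model. Sections 3 and 4 prove the upper and lower bounds, Section 5 treats ghost entries, and Section 6 concludes. The polynomial-time implementations are in Appendix A.

## 2. Problem Formulation

A cache of capacity $C\ge2$ starts empty and receives requests $\mathbf f=(f_1,\dots,f_T)$ from an unbounded catalog. The horizon $T\ge C$ is known and the adversary is oblivious. A hit leaves the cache content unchanged. On a miss, the policy loads the requested file and, if the cache is full, evicts one file. The miss count $M_T^{\mathcal A}$ of a policy $\mathcal A$ is thus also its number of uploads.

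The model of [4] allows arbitrary changes of content and counts switches separately. Our upper bounds hold there as well. Our lower bounds concern the paging model just described.

**Scoring rules.** Suppose that file $i$ is cached when $f_t$ arrives and was last loaded at step $s$. Its *record* is the binary word
$$w=(\mathbf 1\{f_s=i\},\dots,\mathbf 1\{f_{t-1}=i\}).$$
The record has *length* $|w|=t-s$. Its *count* $n(w)$ is its number of ones, and its *age* $a(w)\ge1$ is the time since the last request for $i$.

A *scoring rule* is any real function $\varphi$ of records. It evicts the file with the smallest score, breaking ties by LRU. The scores $-a$, $n$, $-|w|$ and $n/|w|$ give LRU, LFU, FIFO and hyperbolic caching. LRFU with parameter $x\in[0,1]$ is
$$\varphi_x(w)=\sum_{j=1}^{|w|}w_j\,x^{|w|+1-j},$$
which is LRU for $x\le1/2$ and LFU for $x=1$.

We write $\mathcal F_{\rm all}$ for the class of all scoring rules, $\mathcal F_{\rm LRFU}$ for $\{\varphi_x:x\in[0,1]\}$, and $\mathcal F_{\rm RF}$ for the rules that depend only on $(a,n)$. The subclass $\mathcal F_{\rm mon}\subset\mathcal F_{\rm RF}$ consists of the rules that are nonincreasing in $a$ and nondecreasing in $n$.

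**Regret.** The minimax regret against a class $\mathcal F$ is
$$\mathcal R_T(\mathcal F)\triangleq\inf_{\mathcal A}\ \sup_{\mathbf f}\Big(\mathbb E[M_T^{\mathcal A}]-\min_{\varphi\in\mathcal F}M_T^{\varphi}\Big),$$
where $\mathcal A$ ranges over randomized online policies. The minimizing rule may depend on the whole sequence.

## 3. Scoring rules admit sublinear regret

We start from the mixing bound of Blum and Burch [6], implemented with the sampler of Geulen, Vöcking and Winkler [10]. We include the proof because we need a prior and the option of discarding experts.

**Lemma 3.1.** *Let $\pi$ be a distribution on a finite set of deterministic policies, called experts, and let $H\ge1$. Experts may be discarded based on the requests seen so far. There is a policy $\mathcal A$ such that*
$$\mathbb E[M_T^{\mathcal A}]\le M_T^e+5\sqrt{CTH}$$
*for every expert $e$ that is never discarded and has $\pi(e)\ge\exp(-H)$.*

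*Proof.* The claim is trivial if $CH>T$. Otherwise let $\gamma=1/\lceil\sqrt{CT/H}\rceil\le1/2$. Set $W_t(e)=\pi(e)(1-\gamma)^{M_t^e}$, or $W_t(e)=0$ once $e$ is discarded, and let $W_t=\sum_eW_t(e)$.

Draw $E_1\sim\pi$. After step $t$, keep $E_t$ with probability $W_t(E_t)/W_{t-1}(E_t)$, and otherwise redraw from $W_t(\cdot)/W_t$. By induction, $E_{t+1}$ has law $W_t(\cdot)/W_t$. The redraw probability therefore satisfies
$$\rho_t=1-W_t/W_{t-1}\ \ge\ \gamma\Pr(E_t\text{ misses at step }t).$$
Moreover, $\sum_t\rho_t\le\ln(1/W_T)\le H+(\gamma+\gamma^2)M_T^e$.

When $\mathcal A$ must evict at step $t$, it picks a file that $E_t$ does not hold after serving $f_t$. Consider the number of files held by the current expert but not by $\mathcal A$. It starts at zero. It grows by at most one when that expert misses and by at most $C$ at a redraw, and it drops by one when $\mathcal A$ misses. Hence
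$$\mathbb E[M_T^{\mathcal A}]\le\Big(C+\frac1\gamma\Big)\sum_t\rho_t\le M_T^e+CH+\frac H\gamma+2\gamma CT\le M_T^e+5\sqrt{CTH}.\qquad\square$$

The next theorem reduces an infinite class of rules to finitely many experts. Fix a finite set $\Lambda$ of records. A cached file is *light* if its record is in $\Lambda$, and *heavy* otherwise. Indexing experts by their exceptional steps is an idea of Ben-David, Pál and Shalev-Shwartz [3]. The split into short and long records is analogous to Lempel–Ziv phrase counting in universal prediction [9].

**Theorem 3.2.** *Suppose that the rules of $\mathcal F$ induce at most $N$ distinct orders (with ties) on $\Lambda$. Suppose also that each rule evicts at most $k$ heavy files on any sequence of length $T$, where $1\le k\le T/2$. Then*
$$\mathcal R_T(\mathcal F)\le5\sqrt{CTH},\qquad H=\ln N+2k+k\ln(CT/k).$$

*Proof.* Choose one representative rule for each order. An expert is a pair $(\psi,\varepsilon)$, where $\psi$ is a representative and $\varepsilon\in\{0,\dots,C\}^T$. When it must evict at step $t$, it acts as follows.

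- If $\varepsilon_t\ge1$, it evicts its $\varepsilon_t$-th most recently requested file.
- If $\varepsilon_t=0$, it applies $\psi$ to its light files only, or uses LRU if it has none.

Fix $\mathbf f$ and $\varphi\in\mathcal F$, and let $\psi$ represent $\varphi$. Whenever $\varphi$ evicts a heavy file at step $t$, let $\varepsilon_t$ be the recency rank of that file. Set $\varepsilon_t=0$ at all other steps.

By induction on $t$, this expert makes the same evictions as $\varphi$. Heavy victims agree by construction. A light victim of $\varphi$ is also its choice among the light files, and $\psi$ orders these files in the same way.

For the prior, take $\psi$ uniform and the $\varepsilon_t$ independent, each nonzero value having probability $k/(CT)$. The expert above has mass at least
$$\frac1N\Big(\frac k{CT}\Big)^k\Big(1-\frac kT\Big)^T\ge\exp(-H).$$
Lemma 3.1 completes the proof. $\square$

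**Corollary 3.3.** *With absolute constants,*

1. $\mathcal R_T(\mathcal F_{\rm all})=O\big(CT\sqrt{\log\log T/\log T}\big)$;
2. $\mathcal R_T(\mathcal F_{\rm RF})=O\big(C^{2/3}T^{5/6}\sqrt{\log T}\big)$;
3. $\mathcal R_T(\mathcal F)=O\big(d^{1/4}T^{3/4}\sqrt{C\log T}\big)$ *if the sets $\{(w,w'):\varphi(w)<\varphi(w')\}$, $\varphi\in\mathcal F$, have VC dimension at most $d$, where $d\ge1$;*
4. $\mathcal R_T(\mathcal F_{\rm LRFU})=O\big(T^{3/4}\sqrt{C\log T}\big)$.

*Proof.* Each step writes at most $C$ letters into records, and only one of them is a $1$. Summing over the records of evicted files gives
$$\sum n(w)\le T,\qquad\sum a(w)\le\sum|w|\le CT.\tag{1}$$
We apply Theorem 3.2 with the following choices. If a choice gives $k>T/2$, the claim follows from $\mathcal R_T\le T$.

(1) Let $\Lambda$ contain the records of length at most $L=\lfloor\frac12\log_2T\rfloor$. Then $|\Lambda|\le\sqrt T$, so $\ln N\le\sqrt T\ln T$. By (1) we may take $k=CT/L$, and $H=O(CT\log L/L)$.

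In the remaining cases, $\Lambda$ is restricted to records of length at most $T$.

(2) Let $L=\lceil(T/C)^{1/3}\rceil$, and let $\Lambda$ contain the records with $n\le L$ and $a\le CL$. There are at most $CL^2$ such pairs $(a,n)$, so $\ln N\le CL^2\ln(CL^2)$. With $k=2T/L$ we get $H=O(C^{1/3}T^{2/3}\log T)$.

(3) Let $L=\lceil\sqrt{T/d}\rceil$, and let $\Lambda$ contain the records with $n\le L$. Then $|\Lambda|\le T^L$ and $k=T/L$. By Sauer's lemma [18], a class of VC dimension at most $d$ induces at most $(m+1)^d$ subsets of an $m$-point set. Thus $N\le(T^{2L}+1)^d$ and $H=O(\sqrt{dT}\log T)$.

(4) Use the previous choice with $d=1$. The order induced by $\varphi_x$ is determined by the signs at $x$ of at most $T^{2L}$ polynomials of degree at most $T$. Hence $N\le2T^{2L+1}+1$ and $H=O(\sqrt T\log T)$. $\square$

One policy can have these guarantees together. Condition on the random choices of the policies above, and apply Lemma 3.1 to them, LRU and LFU. This adds $O(\sqrt{CT})$ to each bound and gives $O(\sqrt{CT})$ regret against the benchmark of [4].

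The set of experts in Theorem 3.2 is exponentially large. Appendix A shows how to avoid enumerating it in two cases.

**Theorem 3.4.** *(a) For each fixed $C$, a polynomial-time policy has regret $o(T)$ against $\mathcal F_{\rm all}$. (b) A policy with running time polynomial in $C$ and $T$ has regret $O((CT)^{3/4}\sqrt{\log T})$ against $\mathcal F_{\rm LRFU}$.*

## 4. The rates are optimal

Each proof draws a random request sequence and then chooses a rule depending on it. A lower bound on the expected gap that holds for every policy is a lower bound on $\mathcal R_T$. Sequences shorter than $T$ are padded by repeating their last request.

The first request for a file is a miss for every policy, so we count only *repeat misses*, namely misses on files requested before. In this section, **each occurrence of $z$ denotes a new file**.

All constructions share one building block. Take $p\ge1$ pairs $(u_i^0,u_i^1)$ and a list $G$ of $C-1-p$ further files, all distinct and requested earlier. As in [4], the files of $G$ occupy the slots that the construction does not need. Write $U^b=(u_1^b,\dots,u_p^b)$. A *test* consists of $r$ rounds
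$$(z,\,G,\,U^0,\,U^1,\,z,\,G,\,U^\xi),$$
where $\xi\in\{0,1\}$ is a new fair coin in each round, independent of all earlier requests. A round has $2C+p$ requests. The *outcome* of the test is the majority of its coins, with ties going to $0$.

**Lemma 4.1.** *Every online policy incurs at least $3pr/2$ repeat misses in a test, in expectation. If a rule holds $G$ and $u_1^{b_1},\dots,u_p^{b_p}$ throughout the test, then pair $i$ costs it, in expectation,*

- *at most $3r/2$ repeat misses if $b_i$ is independent of the coins of the test;*
- *at most $3r/2-\sqrt r/4$ repeat misses if $b_i$ is the outcome of the test.*

*Proof.* After serving $z$, a policy lacks at least $p$ of the $C-1+p$ files in $G,U^0,U^1$. In the first half of a round, all of them are requested. In the second half, each is requested with probability at least $1/2$. This proves the first claim.

For the rule, pair $i$ costs at most $r$ plus the number of coins different from $b_i$. If $b_i$ is independent of the coins, this number has mean $r/2$. If $b_i$ is the outcome, it equals $(r-|X|)/2$, where $X$ is a sum of $r$ independent signs. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{r/3}$. $\square$

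We first treat general features. Let $\chi$ be a function of records such that $\chi(w)$ determines $|w|$, and let $\mathcal F_\chi$ contain all rules that depend only on $\chi(w)$. Let $N_\chi(L)$ be the number of values that $\chi$ takes on records of length at most $L$.

**Theorem 4.2.** *Fix $C\ge2$, and let $L$ be the least integer with $L\,N_\chi(L)\ge T$. Then*
$$\Omega\big(T/\sqrt L\big)\le\mathcal R_T(\mathcal F_\chi)\le O\big(T\sqrt{\log T/L}\big).$$
*In particular, if $N_\chi(s)=\Theta(s^d)$, then $\mathcal R_T(\mathcal F_\chi)=\tilde\Theta(T^{1-1/(2d+2)})$.*

*Proof.* Since $s\le N_\chi(s)\le2^s$, we have $L\to\infty$ and $L\le\lceil\sqrt T\rceil$. For the upper bound, apply Theorem 3.2 to the records of length at most $L-1$. They take fewer than $T/(L-1)$ feature values, and (1) allows $k=CT/(L-1)$. Hence $H=O(T\log T/L)$.

**Requests.** Let $D=6CL$ and $P=\lfloor T/(2D)\rfloor$. For large $T$ we have $N_\chi(L)-N_\chi(C)\ge P$. We can therefore choose records $\omega_1,\dots,\omega_P$ with lengths in $(C,L]$ and distinct feature values.

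Phase $j\in[P]$ uses new files $G,u^0,u^1$, with $|G|=C-2$, and has four steps.

1. Request $G$, and then request $u^0$ exactly $L$ times.
2. Spell $\omega_j$, requesting $u^1$ for each $1$ and $u^0$ for each $0$.
3. Run a test of $L$ rounds on $(u^0,u^1)$, with outcome $b_j$.
4. Repeat the last request $D$ times.

The first three steps take at most $D$ requests.

**The rule.** Set $\varphi(w)=0$ if $|w|>D$. Set $\varphi(w)=D+1$ if $\chi(w)=\chi(\omega_j)$ for some $j$ with $b_j=1$. Otherwise set $\varphi(w)=|w|$. This rule belongs to $\mathcal F_\chi$.

**Miss count.** Files from the previous phase have score $0$, so the cache holds $G,u^0,u^1$ when the test starts. The score of $u^0$ then lies in $(L,D]$ and is below the scores in $G$. The score of $u^1$ is at most $L$ if $b_j=0$, and is $D+1$ if $b_j=1$. Thus the first $z$ evicts $u^{1-b_j}$.

At every later miss of the test, the last loaded file has score at most $C$ and all other files have larger scores. The rule therefore keeps $G$ and $u^{b_j}$. It has no repeat misses outside tests, so Lemma 4.1 gives regret at least $P\sqrt L/4$. $\square$

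For $\chi(w)=w$, Theorem 4.2 gives $\Omega(T/\sqrt{\log T})$. To obtain the remaining factor, we make each long record supply about $\log\log T$ outcomes. A file passes them to its successor through the *time* of its own eviction.

**Theorem 4.3.** *For fixed $C\ge2$, $\mathcal R_T(\mathcal F_{\rm all})=\Omega\big(T\sqrt{\log\log T/\log T}\big)$.*

*Proof.* Let $\ell=\lceil\log_2(T+1)\rceil$, $k=\lfloor\frac14\log_2\ell\rfloor$, $Q=2^{k+1}$ and $r=\lceil\ell/k\rceil$. Note that $Q=o(\sqrt r)$.

**Requests.** Request each of the $C-2$ files of $G$ twice in a row, then a file $h$ three times, then $z$. Block $j=1,2,\dots$ uses a new pair $(u_j^0,u_j^1)$ and has three steps.

1. Repeat $(u_j^0,z,u_j^1,z)$ exactly $Q$ times, and then request $(z,z,z,z)$.
2. Run a test of $r$ rounds on this pair, with outcome $b_j$.
3. If $k$ divides $j$, spell the last $\ell$ binary digits of $j$, requesting $u_j^{b_j}$ for each $1$ and $z$ for each $0$.

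We define the rule on this infinite sequence and then keep the first $T$ requests.

**The rule.** Let $j'$ be the least multiple of $k$ with $j'\ge j$. Let $\mu_j\in[Q]$ have binary expansion $1b_jb_{j+1}\cdots b_{j'}$. Call $u_j^{b_j}$ the $j$-th *holder*, and call $h$ the $0$-th holder.

We describe an intended run. In step 1 of block $j$, consider the request for $u_j^{b_j}$ in the $\mu_j$-th repetition counted from the end. The $z$ immediately after it evicts holder $j-1$. Every other eviction removes the last loaded file.

For $0\le j\le T$, call the record of holder $j$ at the moment it is replaced *terminal*. Set $\varphi(w)=0$ on terminal records and $\varphi(w)=|w|$ on all others.

**The rule follows the intended run.** We claim that no terminal record is a proper prefix of another. That of $h$ starts with $111$, while that of holder $j\ge1$ starts with $(1000)^{\mu_j}0$. So it suffices to compare holders with the same value $\mu_j$.

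This value determines $b_j$ and whether $k$ divides $j$. The length of the terminal record is therefore a function of $(\mu_j,\mu_{j+1})$. If $k$ does not divide $j$, then $\mu_j$ determines $\mu_{j+1}$, and the two records have equal lengths. If $k$ divides $j$, the record contains the digits of $j$ at positions determined by $\mu_j$, so distinct holders differ there. This proves the claim.

It follows that a holder's record becomes terminal only at its intended eviction. Records of files in $G$ start with $110$ and are not terminal. The remaining cached file always has count one, whereas terminal records have count at least two. By induction, $\varphi$ makes exactly the intended evictions.

**Miss count.** The rule holds $G$ and $u_j^{b_j}$ throughout test $j$, and has at most $2Q$ other repeat misses in the block. By Lemma 4.1, each complete block contributes at least $\sqrt r/4-2Q\ge\sqrt r/8$ for large $T$.

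Any $k$ consecutive blocks take $O(kr)$ requests, so $\Omega(T/r)$ blocks are complete. The incomplete block costs $O(\ell)$. The regret is thus $\Omega(T/\sqrt r)$. $\square$

For recency and frequency we also obtain the dependence on $C$. The construction stores $\Theta(C)$ outcomes in the cache at once, and copies each into $\Theta(C)$ slots before its test.

**Theorem 4.4.** *For $C\ge3$ and $T\ge2^{14}C^2$, we have $\mathcal R_T(\mathcal F_{\rm mon})=\Omega(\min\{T,C^{2/3}T^{5/6}\})$, with an absolute constant.*

*Proof.* Let $K=\lfloor(C-1)/2\rfloor$, $m=C-1-K$, $r=\max\{2^{10},\lceil(T/C^4)^{1/3}\rceil\}$ and $B=Cr$.

**The rule.** We use
$$\varphi(a,n)=\begin{cases}-a-T,&n=1,\\ n-a+\sigma(a,n)/3,&n\ge2,\end{cases}$$
where $\sigma\in\{-1,0,1\}$ is chosen below and vanishes for odd $n$. Every such rule is monotone.

Call a cached file a *single* if its count is one, and a *resident* otherwise. The rule evicts a single whenever there is one. Otherwise it evicts the resident with the smallest *key*, defined as its last request time plus $n+\sigma/3$.

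A *wait* consists of $4B$ requests $z$. We check below that counts never exceed $4B$. A resident requested after a wait therefore has a larger key than every resident last requested before it.

**Requests.** Start by requesting $C-1$ files twice each, followed by $z$. Every phase begins and ends with $C-1$ residents and one single. Each phase has its own parameters $(n,v)$, where $n\in(B,2B]$ is even and $v\in[B]$, and uses $K$ new pairs $(u_j^0,u_j^1)$. It has three steps.

*Step 1: loading.* Wait. For $j=1,\dots,K$, request $u_j^0$ exactly $n$ times, then $u_j^1$ exactly $n-1$ times, and then $(u_j^0,u_j^1)$. Wait again and make $v$ further requests $z$. If $m>K$, request $(y,y,z)$ for a new file $y$.

This evicts all old residents. The cache now holds the $2K$ paired files, $m-K$ other residents, and one single. Apart from $\sigma$, the two files of a pair have equal keys, and these keys increase by $2n+1$ from one pair to the next.

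*Step 2: choosing.* For $j=1,\dots,K$, request $(y,y,z,u_j^0,u_j^1)$ with a new file $y$.

The file $y$ replaces the single and becomes a resident, so $z$ evicts a file of pair $j$. At that moment $u_j^1$ has count $n$ and age
$$a_j=c_n+v-j(2n-4),$$
where $c_n$ does not depend on $v$ or $j$. The file $u_j^0$ has count $n+1$ and age $a_j+1$. The rule keeps $u_j^1$ if $\sigma(a_j,n)=1$, and keeps $u_j^0$ if $\sigma(a_j,n)=-1$. The last two requests refresh the key of the survivor and replace the single.

Since $2n-4\ge B$, distinct triples $(n,v,j)$ give distinct entries $(a_j,n)$. We can therefore choose $\sigma$ so that, in every phase, the survivor is $u_j^{b_j}$, where $b_j$ is the outcome of the $j$-th test below.

*Step 3: copying and testing.* For $j=1,\dots,K$, do the following. Wait, and request each of the $2K$ paired files once. Then, for each of $m$ new pairs $(q^0,q^1)$, request
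$$(q^0,\,u_j^0,\,q^0,\,q^1,\,u_j^1,\,q^1,\,z).\tag{2}$$
Finally, run a test of $r$ rounds on these $m$ pairs and the $K$ original pairs, with $G$ empty.

In (2), the request for $u_j^{b_j}$ is a hit, so $q^{b_j}$ reaches count two and becomes a resident. The request for $u_j^{1-b_j}$ is a miss that evicts the single $q^{1-b_j}$, which thus never becomes a resident. Exactly one resident is evicted during (2), and it is one of the $m$ residents not requested since the wait.

During the test only singles are evicted, and none of them is hit. The rule therefore holds $u_i^{b_i}$ for every original pair $i$, and holds side $b_j$ of every new pair. All counts stay below $2B+2+m+K(1+2r)\le4B$, as required.

**Miss count.** For each $j$, the rule has $1+K+2m\le2C$ repeat misses outside the test. In the test, it holds the outcome side of $m+1\ge C/2$ pairs. Its sides of the other pairs are independent of this test. By Lemma 4.1, each $j$ contributes at least $C\sqrt r/8-2C\ge C\sqrt r/16$ to the regret.

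A phase has at most $9B+3+K(11B+6+7C)\le10CB$ requests. We use $P=\lfloor T/(11CB)\rfloor$ phases, and the assumption on $T$ gives $P\ge1$. Since $CB^3\ge T$, we have $P\le B^2/11$, so there are enough parameters $(n,v)$. As $K\ge C/4$, the regret is at least $PKC\sqrt r/16=\Omega(T/\sqrt r)$. $\square$

For LRFU, the adversary runs a nested-interval search on the parameter, as in [12]. Here, however, it must write out each threshold as a request pattern, and $P$ bits of precision take $\Theta(P)$ requests.

**Theorem 4.5.** *For fixed $C\ge2$, $\mathcal R_T(\mathcal F_{\rm LRFU})=\Omega(T^{3/4})$.*

*Proof.* We use only parameters $x$ with $y\triangleq x^{5C}\in I_1=[0.5,0.52]$. Fix an integer $W$ such that $x^W\le1-x$ for all these parameters. Let $P$ be large and let $L=2P$.

**Thresholds.** For $\theta\in I_1$ we construct $F_\theta(y)=\sum_{i<L}s_iy^i$ with $s_i\in\{-1,1\}$. Start with $1-y-y^2-y^3$, whose absolute value at $\theta$ is at most $1/8\le\theta^4/(1-\theta)$. Choose each further sign opposite to that of the current partial sum at $\theta$.

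Since $\theta\ge1/2$, induction shows that the sum of the first $i\ge4$ terms has absolute value at most $\theta^i/(1-\theta)$. Hence $|F_\theta(\theta)|\le3(0.52)^L$. Moreover, on $I_1$,
$$F_\theta'(y)\le(1-y)^{-2}-2(1+2y+3y^2)\le-1.\tag{3}$$

**Requests.** Phase $j\in[P]$ uses new files $u^0,u^1,G$, with $|G|=C-2$. Let $\theta_j$ be the midpoint of $I_j$, and let $s_i$ be the signs of $F_{\theta_j}$.

1. Request $u^0$, then $u^1$, then each file of $G$, each of them $W$ times in a row.
2. For $i=L-1,\dots,0$, request $(u^1,u^0,G)^5$ if $s_i=1$, and $(u^0,u^1,G)^5$ otherwise.
3. Run a test of $P$ rounds on $(u^0,u^1)$, with outcome $b_j$.

Let $I_{j+1}$ be the left third of $I_j$ if $b_j=0$, and the right third otherwise. Choose $x$ with $y\in I_{P+1}$. The sequence has $O(P^2)$ requests, so we may take $P=\Theta(\sqrt T)$.

**Miss count.** Consider a miss at the $t$-th request of a phase, during step 1. Old files have scores below $x^t/(1-x)\le x^{t-W}$. Files already loaded in this phase have scores at least $x^{t-W}$. So step 1 evicts exactly the old files, and step 2 consists of hits.

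When the test starts, each file of $G$ outscores both $u^0$ and $u^1$, term by term. In addition,
$$\text{score}(u^0)-\text{score}(u^1)=c(x)F_{\theta_j}(y)+O(y^L),\qquad c(x)=(x^{C-1}-x^C)\sum_{i=0}^4x^{iC}.$$
The error term comes from step 1, and $c(x)$ is bounded below by a positive constant.

We have $|y-\theta_j|\ge3^{-P}/100$, whereas $(0.52)^L=o(3^{-P})$. By (3), the difference has the sign of $\theta_j-y$. The first $z$ of the test therefore evicts $u^{1-b_j}$.

At every later miss of the test, the last loaded file has count one and score at most $x<1$. Every other cached file was requested at least twice in the last $4C+2\le5C$ steps, so its score is at least $2y\ge1$. Hence the rule keeps $G$ and $u^{b_j}$. It has no repeat misses outside tests, and Lemma 4.1 gives regret at least $P^{3/2}/4$. $\square$

## 5. One ghost entry forces linear regret

Section 3 rests on (1), which holds because an eviction erases a record. Suppose instead that $n$ counts all past requests for a file. The next construction uses only $C+1$ files, so a rule maintains these counts by remembering the counter of the last evicted file.

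**Theorem 5.1.** *If counts survive eviction, then for $C\ge2$ and $T\ge24C^2$ every online policy has regret $\Omega(T/C)$ against the monotone scores of $(a,n)$.*

*Proof.* The files are $u^0,u^1,y$ and a list $G$ of $C-2$ others. Let $D=6C$. Request $u^0$ exactly $D+1$ times, $u^1$ exactly $D$ times, and each file of $G$ exactly $2D$ times. This takes at most $12C^2$ requests. Round $i$ uses a fair coin $\xi$ and has $3C$ requests, in three segments:
$$(u^0,u^1,G,y),\qquad(G,u^\xi),\qquad(y,G,u^{1-\xi}).$$

**Miss count of an online policy.** The first segment contains $C+1$ distinct files and causes a miss. After it, one of $u^0,u^1$ or a file of $G$ is absent, so the second segment causes a miss with probability at least $1/2$. The third segment starts with $u^\xi$ cached and requests the $C$ other files, so it also causes a miss. The expected cost is at least $5/2$ per round.

**Miss count of the best rule.** Use $\varphi(a,n)=n-a+\sigma(a,n)/3$ with $|\sigma|\le1$. At evictions, all ages are at most $3C$. The counts in $G$ exceed those of $u^0,u^1$ by at least $D-3>3C$, and these exceed the count of $y$ by at least as much. So the rule never evicts from $G$, and it evicts $y$ whenever $y$ is cached.

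At the first request for $y$ in round $i$, the files $u^0$ and $u^1$ have $(a,n)=(C,D+2i)$ and $(C-1,D+2i-1)$. Set $\sigma(C-1,D+2i-1)=2\xi-1$, and let $\sigma$ vanish at all other ages. The rule then evicts $u^{1-\xi}$ and misses only twice per round. There are $\Omega(T/C)$ rounds. $\square$

## 6. Conclusion

An online cache can asymptotically match the best scoring rule in hindsight, with no assumption on the requests or on the score, provided that the rule forgets evicted files. We determined the minimax rates for all such rules, for scores of recency and frequency, and for LRFU.

The rates are slow, and our policies use far more time and memory than a production cache can afford. It remains open whether the $T^{5/6}$ rate is attainable in polynomial time, and what the optimal dependence on $C$ is for the other two classes. We also do not know whether LRFU admits sublinear regret when its scores survive eviction.

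## Appendix A. Polynomial-time implementations

We prove Theorem 3.4, assuming that coins with rational biases can be tossed. In Lemma 3.1 all weights are rationals of polynomial size, so it suffices to implement the redraw. The symbols $\varepsilon_{t+1},\dots,\varepsilon_T$ do not affect the reweighting up to step $t$ and can be drawn from the prior.

*Proof of (a).* Let $\Lambda$ contain the records of length at most $L=\lfloor\frac12\log_2\log_2T\rfloor$. Use all maps $\Lambda\to[|\Lambda|]$ as representatives; there are at most $T$ of them. With $k=CT/L$, the regret is $O(CT\sqrt{\log L/L})=o(T)$.

Given the requests, an expert's cache and records are determined by the load times of its cached files. We maintain the total weight of each pair formed by a representative and a set of load times. This table has at most $T(T+1)^C$ entries, and each entry has at most $C+1$ successors per step. A redraw samples an entry in proportion to its weight. $\square$

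*Proof of (b).* Let $\Lambda$ contain the records of length at most $L=\lceil\sqrt{CT}\rceil$, and let $k=CT/L$. We may assume $L\ge2C$, since otherwise the bound is trivial.

**Representatives.** Score differences of light files are nonzero polynomials in $x$ of degree at most $L$ with coefficients in $\{-1,0,1\}$. Let $Z$ be the set of roots in $[0,1]$ of all such polynomials. It contains $0$ and $1$.

Mahler [15] proved that distinct roots of a squarefree integer polynomial of degree $n\ge2$ and Mahler measure $M$ are at distance at least $n^{-(n+2)/2}M^{1-n}$. Apply this to the squarefree part of the product of two of our polynomials, for which $n\le2L$ and $M\le L+1$. Distinct points of $Z$ are then at distance at least $10\delta$, where $\delta=(2L)^{-4L}/10$.

For a grid point $g\in\delta\mathbb Z\cap[0,1]$, let $\hat g$ be the point of $Z$ within distance $\delta$ of $g$ if there is one, and let $\hat g=g$ otherwise. The points $\hat g$ include all of $Z$ and a point in each gap of $Z$. The rules $\varphi_{\hat g}$ therefore realize every order that LRFU induces on $\Lambda$.

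We use these rules as representatives, with $g$ uniform on the grid. This gives $H=O(L\log L)$ and the stated regret.

The sign of one of our polynomials at $\hat g$ is zero if it has a root in $[0,1]$ within $\delta$ of $g$. Otherwise it equals the sign at $g$. This sign is thus constant on each of $O(L)$ ranges of grid points, and Sturm sequences with bisection find these ranges in polynomial time.

**Discarding.** After step $t$, keep the expert $(g,\varepsilon)$ only if both of the following hold.

- Its evictions so far coincide with those of some $\varphi_x$.
- For every $s\le t$, we have $\varepsilon_s\ne0$ exactly when it evicted a heavy file at step $s$.

The expert constructed in the proof of Theorem 3.2 is never discarded, so Lemma 3.1 still applies.

**Redrawing.** Given the requests, a comparison is determined by the current step and two load times. All LRFU runs are therefore governed by the signs of at most $T^3$ polynomials of degree at most $T$. Isolating their real roots lists the $O(T^4)$ possible eviction histories in polynomial time.

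Fix one of these histories. It determines the miss count and $\varepsilon_1,\dots,\varepsilon_t$ for every surviving expert that follows it. The admissible grid points are those that satisfy at most $CT$ sign conditions, which come from its light evictions. They form a union of polynomially many ranges, so we can count them and sample them uniformly.

This gives the total weight of each history. A redraw samples a history in proportion to its weight, and then an admissible grid point. $\square$
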